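# The pruning capacity of concave regularizers for sparse mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

A concave penalty encourages sparse mixture weights, at the risk of an M-step with several maxima. Larsson and Ugander showed that the pseudo-Dirichlet prior avoids this risk when its gain is small enough. With $K$ classes, the gain they permit removes a stray share of up to $1/K$. We determine how far this can be improved by changing the prior. We consider all symmetric concave penalties, continuous on the simplex and $C^1$ inside it, whose M-step has a unique maximizer for every positive count vector. We ask how large a share lying outside the $s$ leading classes can always be reduced to an arbitrarily small weight. The answer depends on the number $r$ of weights that may interact in one term of the penalty. For product priors and $s\ge2$ it is exactly $1/K$, so the pseudo-Dirichlet prior is optimal among them. For $r\ge s$ it is exactly $1/(s+1)$, approached by an explicit prior with a closed-form M-step. For all $r<s<K$ we find it up to a factor $1+O(K^{-1/6})$. It is given by a Chebyshev polynomial and has order $\min\{r^2/K,1/s\}$.

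## 1 Introduction

Mixture models are often fitted with many more classes than any single data point uses. A topic model may have a thousand topics while a document treats three. The weights of a document sum to one, so an $L_1$ penalty cannot express this, and one turns to concave penalties. The M-step of the EM algorithm is then no longer a concave problem, and a strong penalty can make its solution ambiguous.

Larsson and Ugander [1] studied this tension for Probabilistic Latent Semantic Analysis (PLSA) [2]. Their pseudo-Dirichlet prior has density proportional to $\prod_z(\epsilon+x_z)^{\alpha-1}$. They proved that the M-step for a document of $n$ words has a unique stationary point when $n>(1-\alpha)K$. Under this condition the prior lowers the share of a class by less than $1/K$. Its guaranteed range therefore shrinks as the number of classes grows, which is when sparsity matters most.

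In this work we ask whether another prior can do better while keeping the M-step unique. We allow every symmetric concave penalty, subject to mild regularity, that is a sum of terms involving at most $r$ weights each. Let $\tau(K,s,r)$ be the supremum of the shares outside the $s$ leading classes that such penalties can suppress to any prescribed tolerance. We prove that $\tau=1/(s+1)$ when $r\ge s$, that $\tau=1/K$ when $r=1<s$, and that uniformly over $r<s<K$,

$$
\tau(K,s,r)=\big(1+O(K^{-1/6})\big)\,\tau^*,\qquad
\tau^*=\frac{\sin^2\big(\min\{r\vartheta,\pi/2\}\big)}{s+1},\qquad
\vartheta=\arcsin\sqrt{\frac{s+1}{K}}. \tag{1}
$$

For $s\ge2$, the restriction in [1] is thus shared by all product priors in our class, with the same constant. For fixed $s$ and large $K$, interactions of order $r<s$ improve it by a factor $r^2$. At $r=s$ the dependence on $K$ disappears.

Earlier work on sparsity over the simplex has proposed particular devices, including the entropy [3], the inverse $L_\infty$ norm [4], sparse projections [5] and the negative squared $L_2$ norm [6]. We know of no earlier bound that covers all penalties of a given interaction order. Several of our tools have precedents. Relations between uniqueness and hidden convexity appear in [7, 8], and the characterization of Bregman proximity operators by Gribonval and Nikolova [9] is the closest general result. Our Lemma 1 is a version of this principle. Our explicit prior adapts Selesnick's use of Moreau envelopes [10] to the Kullback–Leibler divergence. Our impossibility proof follows the polynomial method of Boolean function complexity [11, 12], with the discretization argument of [13].

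Section 2 sets up the M-step. Section 3 defines the pruning capacity and introduces the explicit prior. Section 4 proves the main result. Section 5 works through an example, and Section 6 discusses the scope of the results.

## 2 Background and preliminaries

### 2.1 The regularized M-step

Let $\Delta$ be the probability simplex in $\mathbb R^K$, $K\ge2$, and $\Delta^\circ$ its relative interior. Fix a document of length $n$ and give its weights a prior proportional to $e^{-nR(x)}$. If the E-step assigns a share $c_z$ of the words to class $z$, the M-step maximizes

$$
G_c(x)=\sum_z c_z\log x_z-R(x),\qquad x\in\Delta .
$$

Every $c\in\Delta^\circ$ can occur. For instance, when all topics coincide, $c$ equals the current weight vector.

Throughout, a **regularizer** is a concave, permutation-invariant function $R$ that is continuous on $\Delta$ and $C^1$ on $\Delta^\circ$. It is **admissible** if $G_c$ has a unique global maximizer $T(c)$ for every $c\in\Delta^\circ$. It has **order $r$** if

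$$
R(x)=\sum_{|S|\le r}R_S(x_z:z\in S)\qquad\text{on }\Delta
$$

for some functions $R_S$, on which we impose no conditions. Order one corresponds to product priors.

Since $R$ is bounded, maximizers of $G_c$ exist and lie in $\Delta^\circ$. The stationarity condition is $c=C(x)$, where

$$
C(x)_z=x_z\,\partial_zR(x)+\lambda(x)\,x_z,\qquad \lambda(x)=1-\sum_i x_i\,\partial_iR(x). \tag{2}
$$

The map $C$ does not depend on which $C^1$ extension of $R$ is used to compute the derivatives.

### 2.2 Logarithmic coordinates

For nonzero $w\in[0,\infty)^K$ with coordinate sum $|w|$, put

$$
H(w)=\log|w|+R(w/|w|),\qquad \Psi(u)=H(e^{u_1},\dots,e^{u_K}).
$$

The function $H$ is continuous and symmetric, and $H(aw)=H(w)+\log a$ for $a>0$. If $x=e^u/|e^u|$, then $G_c(x)=\langle c,u\rangle-\Psi(u)$ and $\nabla\Psi(u)=C(x)$.

**Lemma 1** *Let $R$ be admissible.*

*(i) The coordinates of $T(c)$ are ordered as those of $c$, with the same ties, and $\min_zT(c)_z\le\min_zc_z$.*

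*(ii) $T$ is a bijection of $\Delta^\circ$ with inverse $C$.*

*(iii) $\Psi$ is convex, and $H$ is nondecreasing in each coordinate.*

**Proof.** Let $x=T(c)$. If $c_i=c_j$, then $x_i=x_j$ by symmetry and uniqueness. If $c_i>c_j$, then $x_i\ge x_j$, since otherwise a swap increases $G_c$. Equality would give $C(x)_i=C(x)_j$, so $x_i>x_j$.

Let $x_z$ be a smallest coordinate. The concave function $R$ has equal values at $x$ and at the point obtained by swapping $x_i$ and $x_z$. Hence $\partial_zR\ge\partial_iR$ when $x_i>x_z$, and by symmetry the two are equal when $x_i=x_z$. Now (2) gives $c_z\ge x_z$, which proves (i).

The identity $C(T(c))=c$ shows that $T$ is injective. If $c^k\to c$ in $\Delta^\circ$, comparison with the uniform vector keeps $T(c^k)$ in a compact subset of $\Delta^\circ$, and every limit point maximizes $G_c$. So $T$ is continuous, and its image is open by invariance of domain. If $T(c^k)\to x\in\Delta^\circ$, then by (i) a subsequence of $c^k$ converges in $\Delta^\circ$, so $x$ is in the image. Since $\Delta^\circ$ is connected, (ii) follows.

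By (ii), every $u$ globally maximizes $\langle\nabla\Psi(u),\cdot\rangle-\Psi$. Thus $\Psi$ lies above its tangent planes and is convex. Its gradient lies in $\Delta^\circ$, which together with continuity gives the monotonicity of $H$. $\square$

By (ii), admissibility is equivalent to having a unique stationary point for every $c$, the property established in [1]. An impossibility result for admissible regularizers therefore says that a stronger penalty must produce two distinct *global* maximizers for some counts.

## 3 The pruning capacity

The pseudo-Dirichlet prior corresponds to $R(x)=\beta\sum_z\log(\epsilon+x_z)$, where $\beta=(1-\alpha)/n$. Theorem 1 of [1] says that it is admissible for $\epsilon>0$ and $0<\beta<1/K$. In that range $0<\lambda(x)<1$, so (2) gives, for $x=T(c)$,

$$
\frac{\beta x_z}{\epsilon+x_z}\le c_z\le x_z+\beta. \tag{3}
$$

Shares below $\beta$ are removed as $\epsilon\to0$, and no share is lowered by more than $\beta$. Changing the logarithm to another concave function helps little, as the next result shows.

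**Proposition 1** *Let $K\ge3$, and let $R(x)=\sum_z\rho(x_z)$ be admissible, with $\rho$ concave and $C^1$ on $(0,1)$. If no coordinate of $x=T(c)$ exceeds $1/2$, then*

$$
x_z\ge\min\Big\{\frac{c_z}{3},\ c_z-\frac1{K-2}\Big\}\qquad\text{for all }z.
$$

**Proof.** Put $D=\rho'(x_z)-\rho'(1/2)\ge0$. By (2), $c_z\le x_z(1+D)$. For $0<a<\min\{x_z,1/(2K-4)\}$, let $w=(\frac12,\frac12-(K-2)a,a,\dots,a)$. Lemma 1(ii) gives

$$
0<2C(w)_1=1-\sum_iw_i\big(\rho'(w_i)-\rho'(\tfrac12)\big)\le1-(K-2)aD .
$$

Letting $a$ increase to its bound yields $x_zD\le\max\{1/(K-2),2x_z\}$, and the claim follows. $\square$

To compare general regularizers, we use the notion of sparsity in [1], under which most weights should be nearly zero. Let $\sigma_s(x)$ be the sum of the $K-s$ smallest coordinates of $x$.

**Definition 1** *Let $1\le s<K$ and $r\ge1$. The* pruning capacity *$\tau(K,s,r)$ is the supremum of those $t\ge0$ such that, for every $\delta>0$, some admissible regularizer of order $r$ satisfies*

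$$
\sigma_s(c)\le t\ \Longrightarrow\ \sigma_s(T(c))\le\delta\qquad\text{for all }c\in\Delta^\circ. \tag{4}
$$

Two bounds are immediate:

$$
\frac1K\le\tau(K,s,r)\le\frac1{s+1}. \tag{5}
$$

For the first, take $t<\beta<1/K$. By (3), $c_z\le t$ implies $x_z\le\epsilon t/(\beta-t)$, and $\epsilon$ can be arbitrarily small. For the second, if $t>1/(s+1)$, some $c$ with $\sigma_s(c)\le t$ has its $s+1$ largest coordinates tied. The same holds for $T(c)$, so $\sigma_s(T(c))\ge1/(s+1)$.

We now give a prior that reaches the upper end of (5). Its definition appears to couple all $K$ weights, but its order is only $s$.

**Proposition 2** *Let $\phi$ be convex and $C^1$ on $[0,\infty)$, and zero on $[0,1/(s+1)]$. Then*

$$
R(x)=-\min_{p\in\Delta}\sum_z\Big[p_z\log\frac{p_z}{x_z}+\phi(p_z)\Big]
$$

*is an admissible regularizer of order $s$, and its M-step is*

$$
T(c)_z=\frac{c_z\,e^{\phi'(c_z)}}{\sum_ic_i\,e^{\phi'(c_i)}}. \tag{6}
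$$

*If $0<t<1/(s+1)$, $0<\delta<1$ and $\phi'((1-t)/s)\ge\log(1/\delta)$, then (4) holds.*

**Proof.** The function $q(p)=pe^{\phi'(p)}$ is an increasing bijection of $[0,\infty)$. It satisfies $q(p)\ge p$, with equality for $p\le1/(s+1)$. For $S\subseteq[K]=\{1,\dots,K\}$, define $R^S$ like $R$, but include $\phi(p_z)$ only for $z\in S$.

The first-order conditions of this strictly convex problem give $p_z=q^{-1}(\mu_Sx_z)$ on $S$ and $p_z=\mu_Sx_z$ off $S$. Here $\mu_S>0$ is the unique root of

$$
\sum_{z\in S}q^{-1}(\mu x_z)+\mu\Big(1-\sum_{z\in S}x_z\Big)=1. \tag{7}
$$

Substitution gives

$$
R^S(x)=-\log\mu_S+\sum_{z\in S}\big[p_z\phi'(p_z)-\phi(p_z)\big].
$$

Thus $R^S$ is continuous on $\Delta$ and depends only on $(x_z:z\in S)$.

The function $R=R^{[K]}$ is symmetric, and it is concave by joint convexity of the Kullback–Leibler divergence. By Danskin's theorem it is $C^1$ for positive $x$, with $\partial_zR=p_z/x_z$. Hence $C(x)=p$, and stationarity forces $x_z\propto q(c_z)$. This proves admissibility and (6).

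For the order, Möbius inversion gives

$$
R=\sum_SR_S,\qquad R_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}R^{S'} .
$$

Fix $x$ and let $I=\{z:\mu_{[K]}x_z>1/(s+1)\}$. The minimizer for $R$ has $p_z>1/(s+1)$ on $I$, so $|I|\le s$. Since $q^{-1}(y)\le y$, equation (7) gives $\mu_{S'}\le\mu_{[K]}$ for every $S'$. For $z\notin I$ we therefore have $\mu_{S'}x_z\le1/(s+1)$, and adding $z$ to $S'$ changes neither the root of (7) nor $R^{S'}(x)$. If $|S|>s$, then $S$ contains such a $z$, and the terms of $R_S(x)$ cancel in pairs. So $R$ has order $s$.

Finally, let $\sigma_s(c)\le t<1/(s+1)$. The $K-s$ smallest numerators in (6) sum to at most $t$. The largest share is at least $(1-t)/s>t$, so the denominator is at least $t/\delta$. $\square$

A suitable $\phi$ exists for every such $t$ and $\delta$, because $(1-t)/s>1/(s+1)$.

## 4 EM under regularizers of bounded order

It remains to treat $r<s$. We first extract a bounded polynomial from any family of regularizers that prunes well. We then go in the other direction and build regularizers from bounded polynomials. Write $y_*=(s+1)/K=\sin^2\vartheta$.

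**Lemma 2** *Let $r<s<K$ and $0<t<\tau(K,s,r)$. There is a polynomial $f$ of degree at most $r$ such that*

$$
f(0)=0,\qquad 0\le f(k/K)\le1\quad(k=s+1,\dots,K),\qquad f(y_*)\ge(s+1)t .
$$

**Proof.** Put $N=K-s$. Take $\delta$ so small that $a=s\delta/(1-\delta)<1/2$, and let $R$ be admissible, of order $r$, and satisfy (4). Writing $b^{(m)}$ for $m$ copies of $b$, define

$$
F_m(b)=H\big(1^{(s)},b^{(m)},0^{(N-m)}\big),\qquad h(m)=\frac{F_m(2a)-F_m(a)}{\log2},\qquad 0\le m\le N.
$$

We establish three properties of $h$.

*(i) $0\le h(m)\le m/(s+m)$.* Replace the zeros by $\omega>0$. For $b\le1$, the derivative of $H(1^{(s)},b^{(m)},\omega^{(N-m)})$ in $\log b$ is the sum of the $m$ middle coordinates of $\nabla\Psi$. By Lemma 1, this gradient is a probability vector whose $m$ middle coordinates are equal and no larger than its first $s$. So the derivative lies in $[0,m/(s+m)]$. Integrate and let $\omega\to0$.

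*(ii) $h(1)\ge t$.* For small $\omega>0$, take

$$
c=\Big(\big(\tfrac{1-t}{s}\big)^{(s)},\ t-(N-1)\omega,\ \omega^{(N-1)}\Big).
$$

By (5), $t<1/(s+1)$, so $\sigma_s(c)=t$. By (4) and Lemma 1(i), $T(c)$ is proportional to $(1^{(s)},a_\omega,w_\omega^{(N-1)})$, where $a_\omega\le a$ and $w_\omega\le s\omega/(1-\delta)$. At this point $\partial_{s+1}\Psi=c_{s+1}$. By convexity, this derivative cannot decrease when coordinate $s+1$ increases. Hence

$$
H\big(1^{(s)},2a,w_\omega^{(N-1)}\big)-H\big(1^{(s)},a,w_\omega^{(N-1)}\big)\ge c_{s+1}\log2,
$$

and we let $\omega\to0$.

*(iii) The differences of $h$ of order $r+1$ tend to zero with $\delta$, uniformly in $R$.* Fix $0\le m\le N-r-1$ and $b\in\{a,2a\}$. For $v\in\{0,1\}^{r+1}$, put

$$
w(v)=\big(1-bv_1,\dots,1-bv_{r+1},\ 1^{(s-r-1)},\ bv_1,\dots,bv_{r+1},\ b^{(m)},\ 0^{(N-m-r-1)}\big).
$$

This is where we use $r<s$. The sum $|w(v)|=s+mb$ does not depend on $v$, and each coordinate depends on at most one bit. Every term $R_S$ therefore misses some bit, which gives

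$$
\sum_v(-1)^{|v|}H(w(v))=0 .
$$

Let $\bar w$ be $w(v)$ with its first $r+1$ entries replaced by $1$. Then $(1-b)\bar w\le w(v)\le\bar w$ and $H(\bar w)=F_{m+|v|}(b)$. By monotonicity, $H(w(v))$ is within $|\log(1-b)|$ of this value. Consequently

$$
\Big|\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}F_{m+i}(b)\Big|\le2^{r+1}|\log(1-2a)|,
$$

which proves (iii).

Now let $\delta\to0$ along a sequence on which $h$ converges. By (iii), the limit agrees on $\{0,\dots,N\}$ with a polynomial of degree at most $r$. (For $N\le r$ this holds by interpolation.) It vanishes at zero, so it equals $m\,g(s+m)$ for a polynomial $g$ of degree at most $r-1$. By (i) and (ii), $f(y)=Ky\,g(Ky)$ has the required properties. $\square$

For the converse, observe that by (2) a logarithmic penalty of gain $\beta$ lowers the multiplier $\lambda$ by about $\beta$ for each weight above its scale $\epsilon$. A larger gain is affordable when few weights are that large. We therefore let the gain be a polynomial in a smoothed count of the weights. The count is taken at a much smaller scale, so that it varies too slowly to destroy uniqueness.

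**Lemma 3** *Let $b_1,\dots,b_J$ be polynomials of degree at most $r-1$, positive on $[0,1]$, with*

$$
\sum_{j=1}^J\max_{0\le y\le1}y\,b_j(y)<1. \tag{8}
$$

*For any $\eta,\delta\in(0,1)$ there are an admissible regularizer of order $r$ and numbers $0=\epsilon_0<\epsilon_1<\dots<\epsilon_J\le\delta/K$ with the following property. If $x=T(c)$ and $y_j=\#\{z:x_z>\epsilon_j\}/K$, then for $1\le j\le J$,*

$$
x_z>\epsilon_j\ \Longrightarrow\ c_z\ge\frac{1-\eta}{K}\,\min_{y_j\le y\le y_{j-1}}b_j(y). \tag{9}
$$

**Proof.** Write the sum in (8) as $1-2\kappa$, and let $\gamma=\min_j\min_{[0,1]}b_j/K>0$. Put $L=8/\eta$. For $M\ge\max\{2,\log(4/\eta)\}$ define

$$
\rho_M(x)=\mathbb E\log(1+xe^{-\omega}),\qquad \omega\text{ uniform on }[-(L+1)M,-M].
$$

With $\psi_\omega=x/(x+e^\omega)$, we have

$$
x\rho_M'=\mathbb E\psi_\omega,\qquad x^2\rho_M''=-\mathbb E\psi_\omega^2,\qquad x(x\rho_M')'=\frac{\psi_{-(L+1)M}-\psi_{-M}}{LM}\ge0. \tag{10}
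$$

If $x\ge e^{-2M}$, then $\psi_\omega\ge1-e^{-M}$ for $\omega\le-3M$, so

$$
x\rho_M'(x)\ge(1-2/L)(1-e^{-M})\ge1-\eta/2. \tag{11}
$$

In particular $\mathbb E\psi_\omega^2\ge1/4$ for these $x$. If also $x\le e^{-M}$, the last expression in (10) is at least $1/(4LM)$. For every $x\le1$ we have $\mathbb E\psi_\omega^2\ge x^2/4$.

*Construction.* Fix a smooth nondecreasing $\chi$ equal to $0$ on $[-\infty,-2]$ and to $1$ on $[-1,\infty)$. We choose $M_J,M_{J-1},\dots,M_1$ in this order. Take $M_J$ in the range above with $e^{-2M_J}\le\delta/K$. Take each $M_{j-1}\ge2M_j$ large enough for the estimates below. Put $\epsilon_j=e^{-2M_j}$, $Y_0=1$, and

$$
Y_j=\frac1K\sum_z\chi\Big(\frac{\log x_z}{M_j}\Big),\qquad P_j=\frac{b_j(Y_{j-1})}{K},\qquad Q_j=\sum_z\rho_{M_j}(x_z),\qquad R=\sum_{j=1}^JP_jQ_j .
$$

This function is smooth and symmetric on $[0,1]^K$, and expanding the polynomials shows that it has order $r$. Also $P_j\ge\gamma$ and $y_j\le Y_{j-1}\le y_{j-1}$. In estimates for index $j\ge2$, the letter $A$ denotes constants that may depend on $K,L,\chi,b_j$ and $M_j$, but not on $M_{j-1}$.

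*Curvature.* Fix $x\in(0,1)^K$ and $v\in\mathbb R^K$. We differentiate at $\xi=0$ along the straight curve $x_z(1+\xi v_z)$ and along the exponential curve $x_ze^{\xi v_z}$. Put

$$
U^2=\sum_zx_z^2v_z^2,\qquad V_j^2=\sum_{z:\ -2M_j\le\log x_z\le-M_j}v_z^2 .
$$

The bounds following (11) give

$$
Q_j''\le-\frac{U^2+V_j^2}{8}\quad\text{(straight)},\qquad Q_j''\ge\frac{V_j^2}{4LM_j}\quad\text{(exponential)}. \tag{12}
$$

Since $P_1$ is constant, $R''=\sum_jP_jQ_j''+\sum_{j\ge2}E_j$, where $E_j=2P_j'Q_j'+P_j''Q_j$.

Write $M=M_{j-1}$. On both curves $|Q_j|\le A$, $|Q_j'|\le AU$ and $|P_j'|\le AV_{j-1}/M$. Moreover, $|P_j''|$ is at most $AV_{j-1}^2/M$ on the straight curve and at most $AV_{j-1}^2/M^2$ on the exponential one. For large $M$ we obtain, respectively,

$$
|E_j|\le\frac AM\big(U^2+V_{j-1}^2\big)\le\frac\gamma8\big(U^2+V_{j-1}^2\big),
$$

$$
|E_j|\le A\big(M^{-1/2}U^2+M^{-3/2}V_{j-1}^2\big)\le\frac\kappa JU^2+\frac{\gamma V_{j-1}^2}{4LM}.
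$$

Pair $E_j$ with $P_{j-1}Q_{j-1}''$ and use (12). On straight curves $R''\le0$, so $R$ is concave. On exponential curves $R''\ge-\kappa U^2\ge-\kappa\sum_zx_zv_z^2$. Thus

$$
u\mapsto R(e^u)+\kappa\sum_ze^{u_z}\quad\text{is convex on }(-\infty,0)^K. \tag{13}
$$

*The multiplier.* We have

$$
x_z\partial_zR=\sum_jP_j\,x_z\rho_{M_j}'(x_z)+\sum_{j\ge2}Q_j\,x_z\partial_zP_j. \tag{14}
$$

Term $j$ of the second sum has absolute value at most $A/M_{j-1}$. We may therefore make that sum at most $\min\{\kappa/(3K),\eta\gamma/2\}$ in absolute value.

Separating the coordinates above and below $e^{-M_{j-1}}$ gives

$$
\sum_zx_z\rho'_{M_j}(x_z)\le KY_{j-1}+Ae^{-M_{j-1}},
$$

with no error term for $j=1$. We make these errors, multiplied by $P_j$, total at most $\kappa/3$. Summing (14) over $z$ and using (8), we get $\lambda(x)\ge2\kappa-2\kappa/3>\kappa$.

*Conclusion.* Let $x$ maximize $G_c$. By (2), $\log x$ is a critical point of

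$$
u\mapsto\langle c,u\rangle-R(e^u)-\lambda(x)\sum_ze^{u_z}.
$$

This function is strictly concave by (13), and it equals $G_c(e^u)-\lambda(x)$ when $e^u\in\Delta^\circ$. So the maximizer is unique. If $x_z>\epsilon_j$, then (2), (11) and (14) give $c_z\ge(1-\eta/2)P_j-\eta\gamma/2\ge(1-\eta)P_j$. Since $y_j\le Y_{j-1}\le y_{j-1}$, this proves (9). $\square$

We can now determine the capacity.

**Theorem 1** *Let $1\le s<K$ and $r\ge1$, and let $\tau^*$ be as in (1).*

*(a) If $r\ge s$, then $\tau(K,s,r)=1/(s+1)$.*

*(b) If $s\ge2$, then $\tau(K,s,1)=1/K$.*

*(c) If $r<s$, then $|\tau(K,s,r)/\tau^*-1|\le A_0K^{-1/6}$, where $A_0$ is an absolute constant.*

The proof uses one classical inequality.

**Lemma 4 (Markov's inequality)** *If $f$ is a polynomial of degree at most $d$ and $I$ is a compact interval of length $|I|>0$, then $\max_I|f'|\le d^2(\max_If-\min_If)/|I|$.*

**Proof.** See Chapter 3 of [14]. $\square$

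**Proof of Theorem 1.** Part (a) follows from (5) and Proposition 2. For (b), the polynomial of Lemma 2 is $f(y)=f(1)y$ with $f(1)\le1$. Hence $(s+1)t\le y_*$, that is, $t\le1/K$. The reverse bound is in (5).

For (c) we may assume that $K$ exceeds an absolute constant, since this excludes only finitely many triples. Let $\Phi_d$ be the rescaled Chebyshev polynomial of degree $d$ defined by $\Phi_d(\sin^2\varphi)=\sin^2(d\varphi)$. Put $B_d(y)=\Phi_d(y)/y$, a polynomial of degree $d-1$. On $[0,1]$ we have $0\le B_d\le d^2$ and $yB_d(y)\le1$. Since $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$,

$$
B_d(\sin^2\varphi)\ge d^2/3\quad\text{for }0\le\varphi\le\frac{\pi}{2d},\qquad\text{and hence } B_d\ge d^2/3\text{ on }[0,1/d^2]. \tag{15}
$$

*Upper bound.* By (5) and (b), we need only treat $r\ge2$ with $r\vartheta<\pi/2$. Then $y_*<1/2$ and $r^3\le r^2(s+1)\le r^2\vartheta^2K\le3K$. In particular $r^2/K=O(K^{-1/3})$.

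Let $f$ be given by Lemma 2, and put $\zeta=\max_{[y_*,1]}|f'|/(2K)$. Every point of $[y_*,1]$ is within $1/(2K)$ of a grid point in that interval, so $-\zeta\le f\le1+\zeta$ there. Lemma 4 gives $2K\zeta\le2r^2(1+2\zeta)$. Hence $1+2\zeta\le(1-2r^2/K)^{-1}$.

Interpolate at the nodes $\nu_j=\sin^2(j\pi/(2r))$, $0\le j\le r$, and let $\ell_j$ be the Lagrange weights at $y_*$. Since $0=\nu_0<y_*<\nu_1$, we have $0<\ell_0<1$, and $\ell_j$ has sign $(-1)^{j-1}$ for $j\ge1$. The polynomial $\Phi_r$ equals $1$ at the odd nodes and $0$ at the even ones, so $\sum_{j\text{ odd}}\ell_j=\Phi_r(y_*)$. Also $\sum_{j\ge1}\ell_j=1-\ell_0>0$, so $\sum_{j\ge1}|\ell_j|\le2\Phi_r(y_*)$. Using $f(0)=0$,

$$
(s+1)t\le f(y_*)\le\sum_{j\text{ odd}}\ell_j+\zeta\sum_{j\ge1}|\ell_j|\le(1+2\zeta)\sin^2(r\vartheta).
$$

Therefore $\tau\le\tau^*/(1-2r^2/K)=(1+O(K^{-1/3}))\tau^*$.

*Lower bound.* Put $\eta=K^{-1/6}$. If $r\vartheta\le\pi/2$, let $d=r$ and $b=B_r$. Otherwise let

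$$
d=\Big\lceil\frac{\pi}{2\vartheta}\Big\rceil\le r,\qquad \mu=\frac{\sin^2(\pi/(2d))}{y_*}\le1,\qquad b(y)=\mu B_d(\mu y).
$$

In both cases $0\le b\le d^2$ and $yb(y)\le1$ on $[0,1]$. Also $b(y_*)=K\tau^*$ and $d\vartheta\le\pi$. It follows that

$$
d^2y_*\le10,\qquad \frac{d^2}{10}\le K\tau^*\le d^2,\qquad \frac{d^2}{K}\le5\eta^2. \tag{16}
$$

The lower bound on $K\tau^*$ comes from (15) in the first case and from $K\tau^*=1/y_*$ in the second. The last inequality holds because $d<s$ implies $d^3\le10K$.

We apply Lemma 3 with six layers. The first five reduce the number of surviving classes to $s+O(1/\eta)$, and the sixth uses $b$. Define

$$
k_0=K,\qquad k_j=\frac{240}{\eta}+120\eta\,k_{j-1},\qquad a_j=\min\Big\{1,\frac{s+k_j}{K}\Big\}.
$$

Since $K=\eta^{-6}$, we have $k_5=O(1/\eta)$. Set

$$
d_j=\min\big\{d,\lfloor a_{j-1}^{-1/2}\rfloor\big\},\qquad b_j=\eta(1+B_{d_j})\quad(1\le j\le5),\qquad b_6=\eta+(1-12\eta)b .
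$$

These polynomials are positive on $[0,1]$ and have degree at most $r-1$. The sum in (8) is at most $1-\eta$, so Lemma 3 applies for any $\delta\in(0,1)$.

Suppose that $\sigma_s(c)\le t\le\tau^*$. By Lemma 1(i) we may sort both $c$ and $x=T(c)$ in decreasing order. We claim that $y_j\le a_j$ for $0\le j\le5$. This is true for $j=0$. If it holds for $j-1$, then by (9) and (15), every $z$ with $x_z>\epsilon_j$ has $c_z\ge\eta d_j^2/(6K)$. The shares with $z>s$ total at most $d^2/K$. So the number of such $z>s$ is at most

$$
\frac{6d^2}{\eta d_j^2}\le\frac6\eta\max\{1,4d^2a_{j-1}\}\le\frac{24}{\eta}\big(10+5\eta^2k_{j-1}\big)=k_j,
$$

where we used (16). This proves the claim.

If $x_{s+1}>\epsilon_6$, then $y_*\le y_6\le y_5\le y_*+k_5/K$. Lemma 4 gives $|b'|\le d^4$ on $[0,1]$. By (16), on $[y_6,y_5]$ we have

$$
b\ge K\tau^*-\frac{d^4k_5}{K}\ge K\tau^*\big(1-50\eta^2k_5\big).
$$

Now (9) gives $c_{s+1}\ge(1-A_1\eta)\tau^*$ for an absolute constant $A_1$. For $t<(1-A_1\eta)\tau^*$ this contradicts $\sigma_s(c)\le t$. Hence $x_{s+1}\le\epsilon_6\le\delta/K$, and (4) holds. We conclude that $\tau\ge(1-A_1K^{-1/6})\tau^*$. $\square$

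Together with (5), part (c) shows that $\tau(K,s,r)=\Theta(\min\{r^2/K,1/s\})$ for all $r<s<K$, with absolute constants. The least order at which the capacity reaches half of the ceiling $1/(s+1)$ is

$$
\Theta\big(\min\{s,\sqrt{K/s}\}\big).
$$

Indeed, $r=s$ suffices by (a), $r=\lceil\pi/(2\vartheta)\rceil$ suffices for large $K$ by (c), and the bound $\tau=O(r^2/K)$ for $r<s$ gives necessity. The worst case over $s$ is of order $K^{1/3}$.

## 5 A worked example

Take $K=1000$ topics and a document whose E-step shares are $0.3$, $0.3$, $0.3$ and $0.09$, with the remaining $0.01$ spread over the other topics. Suppose we want weights concentrated on three topics.

Under any pseudo-Dirichlet prior with $0<\beta<1/K$, (3) shows that the fourth topic keeps a weight above $0.089$. Under any admissible regularizer the three leading weights are equal, so none exceeds $1/3$. Every separable penalty covered by Proposition 1 therefore leaves the fourth topic a weight of at least $0.03$. This includes the entropy and the $L_q$ penalties with $0<q<1$, at any gain for which they are admissible.

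Now use Proposition 2 with $s=3$, and let $\phi'$ rise from $0$ at $1/4$ to $\log10^6$ at $0.3$. The update (6) takes $O(K)$ operations. It leaves a total weight below $10^{-6}$ outside the three leading topics, and the M-step has a unique stationary point for every positive count vector.

## 6 Discussion

We have measured how much sparsity a symmetric concave penalty can impose while the M-step remains uniquely solvable. For $s\ge2$, the condition of Larsson and Ugander already exhausts what product priors of this kind can do. Further progress requires interactions between weights, and Theorem 1 gives the return on each order of interaction. The restriction $s\ge2$ is necessary. For $s=1$, Proposition 2 supplies product priors that approach capacity $1/2$, because on the simplex a single weight determines the total of all the others.

For odd $r$, the factor $\sin^2(r\vartheta)$ in (1) is the success probability of Grover search after $(r-1)/2$ iterations, with $s+1$ marked items among $K$ [15]. Both quantities are values of the same Chebyshev polynomial.

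Like the guarantee in [1], our results concern the M-step and do not assert that the full mixture posterior has one mode. The capacity is defined with the tolerance $\delta$ tending to zero. Proposition 1 gives an obstruction at fixed tolerance for separable penalties. The capacity also measures only the suppression of small shares. The update (6), for example, can suppress a real topic whose share is below $1/(s+1)$, so $s$ should be chosen with that in mind. Finally, the layered regularizers of Lemma 3 use widely separated scales, and the constant in Theorem 1(c) is large. Their purpose is to prove sharpness, while (6) is the construction suited to computation. We have not evaluated it on data.

## References

[1] M. Larsson and J. Ugander. A concave regularization technique for sparse mixture models. In *NIPS*, pages 1890–1898, 2011.

[2] T. Hofmann. Unsupervised learning by probabilistic latent semantic analysis. *Machine Learning*, 42:177–196, 2001.

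[3] M. Shashanka, B. Raj, and P. Smaragdis. Sparse overcomplete latent variable decomposition of counts data. In *NIPS*, 2007.

[4] M. Pilanci, L. El Ghaoui, and V. Chandrasekaran. Recovery of sparse probability measures via convex programming. In *NIPS*, 2012.

[5] A. Kyrillidis, S. Becker, V. Cevher, and C. Koch. Sparse projections onto the simplex. In *ICML*, 2013.

[6] P. Li, S. S. Rangapuram, and M. Slawski. Methods for sparse and low-rank recovery under simplex constraints. arXiv:1605.00507, 2016.

[7] X. Wang. On Chebyshev functions and Klee functions. *Journal of Mathematical Analysis and Applications*, 368, 2010.

[8] M. Volle and J.-B. Hiriart-Urruty. A characterization of essentially strictly convex functions on reflexive Banach spaces. *Nonlinear Analysis*, 75, 2012.

[9] R. Gribonval and M. Nikolova. A characterization of proximity operators. arXiv:1807.04014, 2018.

[10] I. Selesnick. Sparse regularization via convex analysis. *IEEE Transactions on Signal Processing*, 65:4481–4494, 2017.

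[11] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[12] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[13] H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86:41–44, 1964.

[14] E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[15] M. Boyer, G. Brassard, P. Høyer, and A. Tapp. Tight bounds on quantum searching. *Fortschritte der Physik*, 46:493–505, 1998.
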